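# Undecidable Games from Finitely Branching Infinite-State Systems: Three Copies Always Suffice, Two Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games in which a finite control drives several independent copies of one fixed transition system. They include games on history-constrained systems (HCS) whose guards are copies of one fixed language. We ask how many copies are needed to make such games undecidable.

For every finitely branching system that is not bisimilar to a finite one, Büchi games on three copies are undecidable. In particular, three copies of any non-regular guard suffice. Our main result is that three is optimal for finitely branching systems. We construct a computable, non-deterministic such system, not bisimilar to a finite one, on two copies of which all parity games are decidable.

Finally, we show that two guards suffice for the undecidability of Büchi games whenever the non-regularity of the guard shows in the powers of one word followed by a fixed suffix. This covers all non-regular commutative languages and all non-regular deterministic context-free languages. Whether two guards suffice for every non-regular language remains open.

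## 1 Introduction

We consider controller synthesis for systems built from several components of the same kind. Each component keeps its own state, and a finite outer system determines which component may act and whether the controller or the environment chooses the action.

The *history-constrained systems* (HCS) of Kuijer, Purser, Sinclair-Banks and Totzke [9] give a natural instance. All actions are recorded on a global bus, and a transition may be guarded by a language, which must contain the history so far. They prove that games with guards given by deterministic finite automata are EXPTIME-complete. They also observe that suitable one-counter guards make games undecidable.

As an example, take the guard "no more items have been shipped than produced". With one warehouse this gives a pushdown game, which is decidable [12]. With two warehouses the players can simulate a two-counter machine. Other guards contain no visible counter:

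- Schedules: "permit X only at the times listed in a fixed aperiodic timetable".
- Pattern guards: "permit X only if no block of actions has been repeated twice in a row".

Does one copy of such a guard behave like one counter, and do two copies always behave like two? More generally, call a system *infinite-state* if it is not bisimilar to a finite one. Its *threshold* is the least number of copies on which parity games are undecidable. We determine the possible thresholds of finitely branching systems.

#### Contributions

*The exact threshold.* The thresholds of finitely branching infinite-state systems are exactly 1, 2 and 3.

In Section 3 we show that three copies of any such system make Büchi games undecidable (Theorem 1). So the decidability of Büchi games for regular guards in [9] extends to no non-regular guard, once it may be used three times.

The harder direction is in Section 4. We construct a computable, finitely branching, infinite-state system on two copies of which all parity games are decidable (Theorem 5). Thus the familiar rule that two counters or two stacks give undecidability does not extend to arbitrary infinite-state components, even in the presence of an opponent.

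*Two guards.* The system of Section 4 is non-deterministic, so it is not given by a guard language. In Section 5 we prove that two copies of a guard $L$ make Büchi games undecidable whenever, for some words $v$ and $z$, there are infinitely many sets of the form $\{n : uv^nz\in L\}$ (Theorem 12). This includes every timetable that is not ultimately periodic.

We leave open whether two guards always suffice. Our lower bounds use Büchi conditions, and we do not claim them for plain reachability.

#### Related work

Zetzsche, Kuske and Lohrey [13] show that any non-regular language generates the arithmetical hierarchy under Boolean operations and rational transductions. Their operations can reuse and rewrite a word. Our games have a fixed number of copies, which can be neither reset nor duplicated.

The races in Section 3 are a game form of Moschovakis' stage comparison [11]. In least fixed-point logic, unbounded inductions are known to define initial segments of arithmetic; see Bhaskar and Kruckman [2]. One should therefore expect some fixed number of copies to give undecidability. Our contribution is the exact number. We encode counters by prime exponents, following Minsky [10].

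Games on $k$ copies are the model-checking games of the modal $\mu$-calculus on the $k$-fold asynchronous product. Equivalently, they are those of the $k$-ary polyadic $\mu$-calculus of Andersen and Otto without its replacement operators. Lange [8] proves an arity hierarchy for the expressive power of that logic, whereas we study decidability over one fixed system.

Bruse, Sälzer and Lange [3] construct an infinite word with an infinite bisimulation quotient on which all $\mu$-calculus fixpoints converge in finitely many steps, and for which model checking is decidable. Theorem 12 shows that no infinite word with an infinite quotient stays decidable with two copies. Timetable guards also underlie games on temporal graphs [1].

The system in Section 4 resembles the Rieger–Nishimura ladder and the universal frames of modal logic [4]. The use of aperiodicity to obtain sparse markers in Section 5 is in the spirit of Krieger's marker lemma [7].

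## 2 Preliminaries

### 2.1 Systems and Games

A *system* $S$ is a transition system with finitely many labels and an initial state from which every state is reachable. It is *finitely branching* if every state has finitely many successors. We write $\sim$ for bisimilarity, so $S$ is infinite-state if and only if $\sim$ has infinitely many classes.

A *game on $k$ copies* of $S$ is given by a finite control graph with an initial node. Each node has an owner (Player 0 or Player 1) and a priority. Each edge is labelled $\tau$ or $(i,a)$, where $1\le i\le k$ and $a$ is a label of $S$.

A position $(q,x_1,\dots,x_k)$ consists of a node and $k$ states. The owner of $q$ picks an outgoing edge. If its label is $(i,a)$, that player also replaces $x_i$ by an $a$-successor. A player who cannot move loses. Player 0 wins an infinite play if the largest priority seen infinitely often is even. *Büchi* games use only the priorities 1 and 2. All these games are determined [5].

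For fixed $S$ and $k$, the decision problem asks, given the control graph, whether Player 0 wins from the initial node with all copies in the initial state.

### 2.2 History-Constrained Systems

Here an HCS is a finite automaton in which a transition may carry a guard language. The transition is enabled only if the word read so far belongs to the guard. Games on HCS are obtained by assigning owners and priorities to the states.

Let $L\subseteq\Gamma^*$. The *$i$-th copy* of $L$ is the guard which accepts a history if its letters of the form $(i,a)$, with $a\in\Gamma$, spell a word of $L$. All other letters are ignored.

Let $S_L$ be the system with states $\Gamma^*$, initial state $\varepsilon$, transitions $u\xrightarrow{a}ua$, and a loop labelled $\checkmark$ at every $u\in L$. Bisimilarity in $S_L$ is the Myhill–Nerode equivalence. Hence $S_L$ is infinite-state if and only if $L$ is not regular.

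A game on $k$ copies of $S_L$ is a game on an HCS with $k$ copies of $L$ as guards. Indeed, an edge $(i,\checkmark)$ becomes a transition that reads an ignored letter and is guarded by the $i$-th copy. Transitions to losing sinks make the HCS non-blocking, as [9] requires.

### 2.3 Tests

A Büchi game is *weak* if priorities are constant on each strongly connected component of its control graph. A relation on $k$-tuples of states is *testable* if it is the set of tuples from which Player 0 wins some weak game, started at a given node.

Testable relations are closed under union and intersection. They are closed under complement by exchanging both the owners and the two priorities. The relation $x_i\sim x_j$ is testable by the usual bisimulation game.

When describing weak games, we may make an edge *conditional* on a testable relation $R$. To implement this, let the opponent of the player taking the edge divert the play, permanently, into a weak game that the latter wins exactly when $R$ holds. The resulting game is weak, and has the same winners as if the edge were enabled only on $R$. In particular, the control can branch on testable relations.

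### 2.4 Examples

If $S$ is bisimilar to a finite system, games on any number of copies are decidable. The system $\mathbb N^2$ with increments, decrements and zero tests has threshold 1. If $L$ is deterministic context-free, games on one copy of $S_L$ are pushdown games, so the threshold is at least 2.

## 3 Games on Three Copies are Undecidable

**Theorem 1.** *For every finitely branching infinite-state system $S$, Büchi games on three copies of $S$ are undecidable.*

We isolate the part of the argument that will be used again in Section 5. Fix a finite set of non-empty words. A *step* of a copy is a path labelled by one of these words.

**Definition 2.** A *double countdown* consists of testable relations $R,Z_1,Z_2$ and, for each tuple in $R$, two sets of states $T_1,T_2$, with the following properties.

1. Start from a tuple in $R$ and let copies 1 and 2 take steps, copy $i$ only while it is outside $T_i$. In every tuple reached, $Z_i$ holds if and only if $x_i\in T_i$.
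2. Let $d_i\in\mathbb N\cup\{\infty\}$ be the least number of steps from $x_i$ to $T_i$. For every $n\in\mathbb N$, some tuple in $R$ has $d_1=d_2=n$.

**Lemma 3.** *If $k$ copies of $S$ admit a double countdown, then weak games on $k$ copies of $S$ are undecidable.*

*Proof.* Once a tuple in $R$ has been chosen, every step of copy $i$ will be conditional on $\neg Z_i$. So property 1 applies throughout.

*Races.* A *runner* on copy $i$ with parameters $a\ge1$ and $r\ge0$ has a delay, stored in the control and initially $r$. It is *home* if its delay is 0 and $Z_i$ holds. In one tick, a positive delay decreases by one. If the delay is 0, the runner's owner either idles, or takes a step and sets the delay to $a-1$. The earliest time at which the runner can be home is $ad_i+r$.

Give the players one runner each, on different copies. Before each tick, Player 0 wins if his runner is home. Otherwise Player 1 wins if hers is home. Player 1 also wins infinite plays.

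The runners do not affect each other. So Player 0 wins exactly when his earliest time is finite and at most hers. Combining two races, we can test
$$ad_1=bd_2+r<\infty$$
for any fixed $a,b\ge1$ and $r\ge0$.

*Arithmetic.* A tuple *stores* $n$ if $d_1=d_2=n<\infty$. Along a shortest path, Player 0 can lower a finite $d_i$ to any smaller value.

To multiply $n$ by a fraction $a/b<1$, he steps copy 2 until $ad_1=bd_2$, and then copy 1 until $d_1=d_2$. He can complete this exactly when $an/b$ is an integer, and the tuple then stores $an/b$.

To show that $p\nmid n$, he steps copy 2 until $d_1=pd_2+r$ for some $0<r<p$. Thus $p\nmid n$ can be used as a condition on edges.

*Simulation.* Given a two-counter machine, Player 0 first moves all copies freely. He must then pass an edge conditional on $R$, on the tuple storing some $n$, and on $2\nmid n$ and $3\nmid n$.

The counters are the exponents of 2 and 3 in the stored number. Increments multiply it by $2/5$ or $3/5$, and decrements by $1/2$ or $1/3$. Zero tests are edges conditional on $2\nmid n$ or $3\nmid n$. Outside the tests, all nodes have priority 1, except for a winning sink at the halting state.

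If Player 0 wins, the machine halts. Conversely, if it halts after $m$ increments, he wins by initially storing $5^m$. ∎

*Proof of Theorem 1.* Let steps be single transitions and let $R$ contain all triples. Let $Z_i$ be $x_i\sim x_3$, and let $T_1=T_2$ be the class of $x_3$. Property 1 holds because copy 3 does not move.

Only finitely many states lie within distance $n$ of the initial state, so some class lies further away. Place $x_3$ in this class. Place $x_1=x_2$ on a shortest path to it, $n$ steps from the end. This gives property 2, and Lemma 3 applies. ∎

**Corollary 4.** *Büchi games on HCS with three copies of $L$ as guards are decidable if and only if $L$ is regular.*

## 4 Games on Two Copies can be Decidable

**Theorem 5.** *There is a computable, finitely branching, non-deterministic, infinite-state system $S^*$ such that parity games on two copies of $S^*$ are decidable.*

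We build $S^*$ in levels. The states of a level differ only in two missing transitions to the level below. This is enough to make them pairwise non-bisimilar. We choose the missing transitions so that each fixed game eventually learns nothing about two states of the same level except whether they are equal.

### 4.1 The System

Let $V_0$ be a set of 81 atoms. Given $V_i$, we will choose a set
$$H_i\subsetneq V_i\qquad\text{with}\qquad |H_i|\ge|V_i|^{3/4},\tag{1}$$
and let $V_{i+1}$ consist of all two-element subsets of $H_i$.

The elements of $V_i$ are the *tower states of level $i$*. Put $K_i=V_0\cup\dots\cup V_i$. For $x\in V_{i+1}$ let ${\downarrow}x=K_i\setminus x$, and for $x\in V_0$ let ${\downarrow}x=\emptyset$.

We also add *ray states* $r_0,r_1,\dots$, of which $r_0$ is initial. The transitions are:

- $x\xrightarrow{a}y$ for every tower state $x$ and every $y\in\{x\}\cup{\downarrow}x$;
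- a loop with a private label at each state of $V_0$;
- $r_t\xrightarrow{b}r_{t+1}$, and $r_t\xrightarrow{a}y$ for every $y\in K_t$.

This system is finitely branching. By (1), we have $|V_{i+1}|\ge|V_i|^{3/2}/3\ge|V_i|^{5/4}\ge3|V_i|$. Hence
$$|V_i|\ge81^{(5/4)^i}\qquad\text{and}\qquad|K_{i-1}|\le2|V_i|^{4/5}.\tag{2}$$

**Lemma 6.** *For any choice of the sets $H_i$, the tower states are pairwise non-bisimilar.*

*Proof.* The private labels separate the states of $K_0$. Assume that the states of $K_i$ are pairwise non-bisimilar, and let $x\in V_{i+1}$.

For $y\in K_i$, choose $h\in V_i\setminus(x\cup\{y\})$. Then $x\xrightarrow{a}h$, while all successors of $y$ lie in $K_i\setminus\{h\}$. So $x\not\sim y$.

For $y\in V_{i+1}\setminus\{x\}$, choose $h\in y\setminus x$. Again $x\xrightarrow{a}h$. The successors of $y$ lie in $\{y\}\cup(K_i\setminus\{h\})$, and none of these is bisimilar to $h$, by the induction hypothesis and the previous case. ∎

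### 4.2 Values of a Game

Fix a parity game on two copies. Let $W(x,y)$ be the set of nodes $q$ such that Player 0 wins from $(q,x,y)$. The *value* of a pair of states is
$$\operatorname{val}(x,y)=\bigl(W(x,y),W(y,x)\bigr).$$
The number $c$ of possible values depends only on the control graph. Exchanging the two components of $\operatorname{val}(x,y)$ gives its *mirror image* $\operatorname{val}(y,x)$.

We apply functions to sets elementwise. For example, $\operatorname{val}(X,y)=\{\operatorname{val}(x,y):x\in X\}$.

**Lemma 7.** *From the control graph one can compute functions $\Phi,\Psi,\Psi_\infty$ such that the following hold for tower states $x$ and $y$.*

1. $\operatorname{val}(x,y)=\Phi\bigl(\operatorname{val}({\downarrow}x,y),\operatorname{val}(x,{\downarrow}y)\bigr)$.
2. $\Phi\bigl(A\cup\{\Phi(A,C)\},C\bigr)=\Phi(A,C)$ *for all sets of values $A,C$.*
3. $\operatorname{val}(r_t,y)=\Psi\bigl(\operatorname{val}(r_{t+1},y),\operatorname{val}(K_t,y),\operatorname{val}(r_t,{\downarrow}y)\bigr)$.
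4. *Suppose that, for every $y\in K_j$, the set $\operatorname{val}(K_t,y)$ is constant for $t\ge t_0$. Then, for every $y\in K_j$, the value $\operatorname{val}(r_t,y)$ is constant for $t\ge t_0$ and equals $\Psi_\infty\bigl(\operatorname{val}(K_t,y),\operatorname{val}(r_t,{\downarrow}y)\bigr)$.*

*The functions also take the private labels of $x$ and $y$, if any, as arguments. We omit these from the notation.*

*Proof.* Stop a play as soon as a copy changes state, and award it to the winner of the position entered. This preserves winners, since the parity condition ignores finite prefixes. What remains is a finite game on the control graph, with exits described by the arguments in items 1 and 3.

For item 2, consider a new exit along an edge from $q$ to $q'$. It is won by the player who wins from $q'$ in the old finite game. Because of the loop $x\xrightarrow{a}x$, the owner of $q$ could already move to $q'$ in that game. If he lost from $q$, then he lost from $q'$, so the new exit is also losing for him. All old winning strategies therefore still win.

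For item 4, stop plays only when the copy on the ray enters the tower. For $t\ge t_0$, the available outcomes at these exits do not depend on $t$. We may therefore identify all these states $r_t$, which turns $b$ into a loop. Now argue as for item 1. ∎

### 4.3 Choosing the Levels

Suppose that $K_i$ has been constructed, where $i\ge2$. We define when a set $H_i$ is *good* for the fixed game. No transition leaves $K_i$, so all values on $K_i\times K_i$ are already determined.

For $y\in K_i$, fix a *sample* $B(y)\subseteq K_i$. It consists of $y$ and, for each value $\lambda$, two states $x\in K_i$ with $\operatorname{val}(x,y)=\lambda$, or all such states if there are fewer than two. Thus $|B(y)|\le2c+1$. The first two conditions on $H_i$ are:

- **(G1)** $H_i\cap B(y)=\emptyset$ for all $y\in K_{i-1}$.
- **(G2)** $|H_i\cap B(y)|\le1$ for all $y\in V_i$.

For $y\in K_{i-1}$, define by induction on its level
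$$\operatorname{far}_i(y)=\Phi\bigl(\operatorname{val}(K_i,y),\operatorname{far}_i({\downarrow}y)\bigr).$$

**Lemma 8.** *Suppose that $H_i$ satisfies (G1), and let $y\in K_{i-1}$. However the later levels are chosen, $\operatorname{val}(x,y)=\operatorname{far}_i(y)$ for all tower states $x$ of level greater than $i$. Moreover, $\operatorname{val}(K_t,y)$ and $\operatorname{val}(r_t,y)$ are constant for $t>i$, and for every $t$ they can be computed from $K_i$ and the control graph alone.*

*Proof.* Use induction on the level of $y$, and within that on the level of $x$. By induction, $\operatorname{val}(x,{\downarrow}y)=\operatorname{far}_i({\downarrow}y)$.

If $x\in V_{i+1}$, then $x$ is disjoint from $B(y)$, so $\operatorname{val}({\downarrow}x,y)=\operatorname{val}(K_i,y)$. If $x$ is higher, then $\operatorname{val}({\downarrow}x,y)=\operatorname{val}(K_i,y)\cup\{\operatorname{far}_i(y)\}$. Items 1 and 2 of Lemma 7 give the first claim.

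It follows that $\operatorname{val}(K_t,y)=\operatorname{val}(K_i,y)\cup\{\operatorname{far}_i(y)\}$ for $t>i$. Items 3 and 4 of Lemma 7 give the rest. ∎

For $h,y\in V_i$, put
$$\alpha(h,y)=\Phi\bigl(\operatorname{val}(K_i\setminus\{h\},y),\operatorname{far}_i({\downarrow}y)\bigr),\qquad
\beta(y)=\Phi\bigl(\operatorname{val}(K_i,y),\operatorname{far}_i({\downarrow}y)\bigr).$$
The *profile* of $h\in V_i$ consists of:

- $\alpha(h,h)$, $\beta(h)$ and $\operatorname{far}_i({\downarrow}h)$;
- the set $P(h)=\{(\alpha(h,y),\beta(y)) : y\in V_i\setminus\{h\},\ h\in B(y)\}$;
- the sets $\operatorname{val}(K_t,h)$ for $t\le i$;
- the sets $\operatorname{val}(r_t,{\downarrow}h)$ for $t\le i+1$, as computed in Lemma 8.

Profiles are computed from $K_i$, before $H_i$ is chosen. The last condition is:

- **(G3)** All elements of $H_i$ have the same profile.

**Lemma 9.** *Given finitely many games, one can compute $i_0\ge2$ with the following property. For all $i\ge i_0$ and all choices of $H_0,\dots,H_{i-1}$ satisfying (1), one can compute a set $H_i$ that satisfies (1) and is good for all these games.*

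*Proof.* Let $m=|V_i|$. Replace $B(y)$ by the union of the samples for all the games. Its size is at most a constant $b$. The number of tuples of profiles is at most $2^{b'(i+2)}$ for a constant $b'$. Both constants are computable from the games.

Join two elements of $V_i$ if they lie in a common $B(y)$ with $y\in V_i$. This graph has average degree at most $b^2$. By Turán's theorem, it has an independent set of size at least $m/(b^2+1)$. This set satisfies (G2).

Remove the samples of all $y\in K_{i-1}$, and keep a largest class of elements with equal profiles. The result is good. By (2), its size is at least
$$\frac{m/(b^2+1)-2bm^{4/5}}{2^{b'(i+2)}}.$$
This is at least $2m^{3/4}$ once $m^{1/5}\ge4b(b^2+1)$ and $m^{1/4}\ge4(b^2+1)2^{b'(i+2)}$. By (2), both inequalities hold from a computable index onwards. Delete one element to ensure that the subset is proper. ∎

We now define $S^*$. Enumerate all parity games on two copies over our label set. Let $i_g$ be the bound of Lemma 9 for the first $g$ games, enlarged so that $i_1<i_2<\cdots$. For $i<i_1$, choose the first set $H_i$ satisfying (1). For $i_g\le i<i_{g+1}$, choose $H_i$ good for the first $g$ games. The resulting system is computable.

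### 4.4 Solving the Games

Given a game, we can compute $i_0$ such that $H_i$ is good for it for all $i\ge i_0$. By Lemma 8, $\operatorname{far}_i(y)$ is the same for all $i\ge i_0$ for which it is defined. We write it as $\operatorname{far}(y)$.

**Lemma 10.** *Let $j>i_0$ and $x,z\in V_j$.*

1. *The value $\operatorname{val}(x,z)$ depends only on $j$ and on whether $x=z$.*
2. *The set $\operatorname{val}(K_{j-1},z)$ depends only on $j$.*
3. $\operatorname{far}({\downarrow}z)=\operatorname{far}(K_{j-1})$, *and* $\operatorname{val}(r_t,{\downarrow}z)=\operatorname{val}(r_t,K_{j-1})$ *for all $t$.*

*Proof Idea (Full proof in Appendix A.1).* By (G1) and (G2), each lower state is sensitive to the absence of at most one element of $H_{j-1}$. By (G3), all these elements have the same effect. So it matters only whether $x$ and $z$ omit the same two successors.

For $N\ge1$ and $m\in\mathbb Z$, let $[m]_N$ be $m$ if $|m|<N$. Otherwise, let it consist of the sign of $m$ and its residue modulo $N$.

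**Lemma 11.** *One can compute $N$ and a finite table that gives $\operatorname{val}(r_t,K_j)$ as a function of $[t]_N$, $[j]_N$ and $[j-t]_N$.*

*Proof Idea (Full proof in Appendix A.2).* By Lemma 10, each high level has a summary from a fixed finite set. This summary determines the next one, so the summaries are ultimately periodic. We then compute the values involving the ray one diagonal $j-t$ at a time. Each diagonal is periodic with a common period, and eventually each determines the next by a fixed rule.

*Proof of Theorem 5.* The system $S^*$ is infinite-state by Lemma 6. Consider a given game while the copies are at ray states $(r_t,r_j)$.

If a player takes an $a$-edge of copy 2, the available outcomes are described by $\operatorname{val}(r_t,K_j)$. For copy 1, they are described by the mirror image of $\operatorname{val}(r_j,K_t)$. We may therefore stop the play at the first $a$-edge and read the winner from the table of Lemma 11.

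Until then, $t$ and $j$ can only be incremented. Keep $[t]_N$, $[j]_N$ and the sign of $j-t$ in the control. Keep a stack of height $|j-t|$, whose symbol at height $m$ is $[m]_N$. This is an effectively constructed pushdown parity game with the same winner. Such games are decidable [12]. ∎

## 5 HCS with Two Guards

For words $v$ and $z$, the *$(v,z)$-slices* of $L\subseteq\Gamma^*$ are the sets $\{n\in\mathbb N : uv^nz\in L\}$, for $u\in\Gamma^*$.

**Theorem 12.** *Suppose that $L$ has infinitely many $(v,z)$-slices for some words $v$ and $z$. Then Büchi games on HCS with two copies of $L$ as guards are undecidable.*

The word $v$ is necessarily non-empty. We work in $S_L$, where a step appends $v$. Given relations $Z_1,Z_2$, say that $(x,y)$ *starts an $(m,n)$-rectangle* if, for all $0\le s\le m$ and $0\le t\le n$,
$$Z_1(xv^s,yv^t)\iff s=m\qquad\text{and}\qquad Z_2(xv^s,yv^t)\iff t=n.\tag{3}$$

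**Lemma 13.** *Under the assumption of Theorem 12, there are testable relations $Z_1,Z_2$ such that, for every $n$, some pair starts an $(n,n)$-rectangle.*

*Proof Idea (Full proof in Appendix B).* View the slices as infinite binary words. If some finite pattern has arbitrarily late first occurrences, it can serve as the zero of both countdowns. Otherwise, we order positions by their suffixes. Two copies can count, up to two, how many positions between them are smaller than the position of the leading copy. A suitable pair of very small positions then provides the two zeros.

*Proof of Theorem 12.* Let $R$ be the set of pairs that start a rectangle. For such a pair, put $T_1=\{xv^m\}$ and $T_2=\{yv^n\}$. By Lemmas 3 and 13, it remains to show that $R$ is testable.

Let Player 1 repeatedly step a copy $i$ for which $Z_i$ fails. She wins if a step changes the truth value of the other relation, or if she continues forever. Otherwise she gets stuck and loses. From a pair in $R$, she loses.

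Conversely, suppose that she loses from $(x,y)$. Stepping copy 1 alone first reaches $Z_1$ after some number $m$ of steps. Stepping copy 2 alone first reaches $Z_2$ after some number $n$ of steps. Then (3) holds when $s=0$ or $t=0$.

Every other point $(s,t)$ of the rectangle can be entered both from $(s-1,t)$, preserving $Z_2$, and from $(s,t-1)$, preserving $Z_1$. So (3) follows by induction on $s+t$. ∎

**Corollary 14.** *Let $L$ be non-regular and either commutative (for example, unary) or deterministic context-free. Then Büchi games on HCS with two copies of $L$ as guards are undecidable. In the deterministic context-free case, $S_L$ has threshold exactly 2.*

*Proof.* Let $L$ be commutative, and suppose that it has finitely many $(a,\varepsilon)$-slices for every letter $a$. Appending $a$ to $u$ acts on this finite set of slices. So there are $m<m'$ such that $ua^m\in L\iff ua^{m'}\in L$ for all $u$. Membership in $L$ then depends only on the letter counts up to a threshold and a period. Hence $L$ is regular, a contradiction.

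Let $L$ be deterministic context-free and non-regular. Jančar and Šíma [6] prove that there are words $u_1,u_2,u_3,v,z$ and a language $L'\in\{L,\Gamma^*\setminus L\}$ such that, for all $m\ge0$ and $n>0$,
$$\bigl(u_1u_2^mu_3v^{n-1}z\notin L'\ \text{ and }\ u_1u_2^mu_3v^nz\in L'\bigr)\iff m=n.$$
So the words $u_1u_2^mu_3$ with $m\ge1$ give pairwise distinct $(v,z)$-slices. Games on one copy are decidable by Section 2.4. ∎

Together with Section 2.4 and Theorems 1 and 5, this shows that the thresholds of finitely branching infinite-state systems are exactly 1, 2 and 3.

## A Missing Proofs from Section 4

### A.1 High Levels are Uniform

*Proof of Lemma 10.* Put $i=j-1$ and $H=H_i$. Samples and profiles refer to level $i$. By (G3), $\alpha(h,h)$, $\beta(h)$ and $P(h)$ do not depend on $h\in H$. Call them $\alpha_H$, $\beta_H$ and $P$.

*Step 1: Adjacent levels.* We claim that, for $x\in V_{i+1}$ and $y\in V_i$,
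$$\operatorname{val}(x,y)=\begin{cases}\beta(y)&\text{if }x\cap B(y)=\emptyset,\\ \alpha(h,y)&\text{if }x\cap B(y)=\{h\}.\end{cases}\tag{4}$$
These cases are exhaustive by (G2). By Lemma 8, $\operatorname{val}(x,{\downarrow}y)=\operatorname{far}({\downarrow}y)$.

In the first case, ${\downarrow}x$ contains $B(y)$, so $\operatorname{val}({\downarrow}x,y)=\operatorname{val}(K_i,y)$.

In the second case, write $x=\{h,h'\}$. Since $h'\notin B(y)$, the value $\operatorname{val}(h',y)$ has two representatives in $B(y)$. At least one of them differs from $h$. So $\operatorname{val}({\downarrow}x,y)=\operatorname{val}(K_i\setminus\{h\},y)$. In both cases, item 1 of Lemma 7 gives (4).

*Step 2: Items 1 and 2.* Let $x,z\in V_{i+1}$. We compute $\operatorname{val}(x,{\downarrow}z)$ by splitting ${\downarrow}z$ into four parts. Recall that $y\in B(y)$ for all $y$.

- The states of $K_{i-1}$ contribute $\operatorname{far}(K_{i-1})$.
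- Each $y\in V_i$ with $B(y)\cap H=\emptyset$ lies outside $H$ and contributes $\beta(y)$.
- Consider the states $y\in V_i\setminus H$ whose sample meets $H$. By (G2), those with $B(y)\cap H=\{h\}$ are exactly the states in the definition of $P(h)$. By (4), they contribute the first components of $P$ if $h\in x$, and the second components otherwise. Both cases occur, so the total contribution consists of all components of $P$.
- The states of $H\setminus z$ contribute $\beta_H$, because $|H|\ge5$. They also contribute $\alpha_H$ if $x\ne z$, and nothing more.

Thus $\operatorname{val}(x,{\downarrow}z)$ depends only on whether $x=z$. So does $\operatorname{val}({\downarrow}x,z)$, which is the mirror image of $\operatorname{val}(z,{\downarrow}x)$. Item 1 follows from Lemma 7.

The same computation shows that $\operatorname{val}(x,K_i)$ does not depend on $x$. Taking mirror images gives item 2.

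*Step 3: Item 3.* Let $h\in H$. By (4),
$$\operatorname{val}(K_{i+1},h)=\operatorname{val}(K_i,h)\cup\{\alpha_H,\beta_H\}.$$
By (G3), this set does not depend on $h$. Hence neither does
$$\operatorname{far}(h)=\Phi\bigl(\operatorname{val}(K_{i+1},h),\operatorname{far}({\downarrow}h)\bigr).$$

For $t\ge i+2$, Lemma 8 at level $i+1$ gives $\operatorname{val}(K_t,h)=\operatorname{val}(K_{i+1},h)\cup\{\operatorname{far}(h)\}$. Together with (G3), this shows that $\operatorname{val}(K_t,h)$ is independent of $h$ for every $t$.

The set $\operatorname{val}(r_t,{\downarrow}h)$ is also independent of $h$. For $t\le i+1$ this is (G3), and for $t\ge i+1$ the set is constant by Lemma 8.

By item 4 of Lemma 7, $\operatorname{val}(r_t,h)$ is independent of $h$ for $t\ge i+2$. By item 3 and downward induction, this holds for every $t$.

So $\operatorname{far}$ and every function $\operatorname{val}(r_t,\cdot)$ are constant on $H$. As $|H|\ge3$, removing the two elements of $z$ from $K_i$ does not change their images. ∎

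### A.2 The Values are Ultimately Periodic

*Proof of Lemma 11.* For tower states $x,y$, each of $\operatorname{val}(x,y)$, $\operatorname{far}(y)$ and $\operatorname{val}(r_t,y)$ is computable by Lemmas 7 and 8. This supplies the initial terms of all recurrences below.

*Step 1: The tower.* Let $j>i_0$. Write $\lambda_j^=$ and $\lambda_j^{\ne}$ for the values in item 1 of Lemma 10, and $A_j$ for the set in item 2. Put $C_j=\operatorname{far}(K_{j-1})$ and
$$D_j=(\lambda_j^=,\lambda_j^{\ne},A_j,C_j).$$
We show that $D_{j+1}$ is a fixed computable function of $D_j$.

For $x\in V_{j+1}$ and $y\in V_j$, Lemmas 7, 8 and 10 give
$$\operatorname{val}(x,y)=\begin{cases}\alpha_j:=\Phi(A_j\cup\{\lambda_j^{\ne}\},C_j)&\text{if }y\in x,\\ \beta_j:=\Phi(A_j\cup\{\lambda_j^=,\lambda_j^{\ne}\},C_j)&\text{if }y\notin x.\end{cases}$$

The *kind* of $y\in V_j$ records whether $y\in H_j$. Both kinds occur, by (1). The set $\operatorname{val}(K_{j+1},y)$ is $A_j\cup\{\lambda_j^=,\lambda_j^{\ne},\beta_j\}$, together with $\alpha_j$ if $y\in H_j$. So $\operatorname{far}(y)=\Phi(\operatorname{val}(K_{j+1},y),C_j)$ is determined by $D_j$ and the kind of $y$. This determines $C_{j+1}$.

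The set $A_{j+1}$ is the mirror image of $C_j\cup\{\alpha_j,\beta_j\}$. Finally, for $x,z\in V_{j+1}$, the set $\operatorname{val}(x,{\downarrow}z)$ is $C_j\cup\{\beta_j\}$ if $x=z$, and $C_j\cup\{\alpha_j,\beta_j\}$ otherwise. By Lemma 7, this determines $\lambda_{j+1}^=$ and $\lambda_{j+1}^{\ne}$.

*Step 2: A recurrence for the ray.* Let $y\in V_j$ with $j>i_0$. The set $\operatorname{val}(K_t,y)$ has the following form.

- If $t\le j-2$, it is the mirror image of $\operatorname{far}(K_t)$, by Lemma 8 at level $j-1$.
- If $t\ge j-1$, it is determined by $D_j$, the kind of $y$, and $\min(t-j,2)$, by Step 1 and Lemma 8.

Let $I(t,j)$ be the pair of these sets for the two kinds.

By Lemma 10, $\operatorname{val}(r_t,{\downarrow}y)=\operatorname{val}(r_t,K_{j-1})$. Items 3 and 4 of Lemma 7 now show that $\operatorname{val}(r_t,y)$ depends only on $t$, $j$ and the kind of $y$. Let $U(t,j)$ consist of these two values and the set $\operatorname{val}(r_t,K_j)$. It ranges over a fixed finite set.

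For $j\ge i_0+2$, item 3 of Lemma 7 gives a computable function $F$ with
$$U(t,j)=F\bigl(U(t+1,j),\,U(t,j-1),\,I(t,j)\bigr).\tag{5}$$
For $t\ge j+2$, item 4 shows that $U(t,j)$ equals a triple $U_\infty(j)$ that does not depend on $t$. It also shows that $U_\infty(j)$ is a fixed computable function of $U_\infty(j-1)$ and $D_j$.

*Step 3: Large $t$.* The pair $(D_j,U_\infty(j))$ evolves under a computable map on a finite set. So we can compute $t_0\ge i_0+4$ and $\pi\ge1$ such that it has period $\pi$ for $j\ge t_0-2$.

The sets $C_j$ increase with $j$, so they are constant in this range. Since $\operatorname{far}(K_t)=C_{t+1}$, the pair $I(t,j)$ takes a single value on the region $t\ge t_0$, $j\ge t+2$.

For $\delta\ge-2$ and $t\ge t_0$, put $U_\delta(t)=U(t,t+\delta)$. The sequence $U_{-2}(t)=U_\infty(t-2)$ has period $\pi$. For $\delta\ge-1$, equation (5) reads
$$U_\delta(t)=F\bigl(U_{\delta-1}(t+1),\,U_{\delta-1}(t),\,I(t,t+\delta)\bigr).$$
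The last argument has period $\pi$ in $t$. By induction, every $U_\delta$ has period $\pi$.

For $\delta\ge2$, the last argument depends on neither $t$ nor $\delta$. So $U_\delta$ is the image of $U_{\delta-1}$ under a fixed map on the finite set of sequences of period $\pi$. Hence $\delta\mapsto U_\delta$ is ultimately periodic, with computable threshold and period.

*Step 4: Small $t$ or $j$.* By Step 3, the sequence $j\mapsto U(t_0,j)$ is effectively ultimately periodic. Fix $t<t_0$, and assume the same of $j\mapsto U(t+1,j)$.

The pair $I(t,j)$ is constant for $j\ge\max(t+2,i_0+1)$. So (5) describes $j\mapsto U(t,j)$ as the run of a deterministic finite automaton on an ultimately periodic input. This run is again effectively ultimately periodic. Downward induction covers all $t<t_0$.

Finally, for $j\le i_0$, the set $\operatorname{val}(r_t,K_j)$ is constant for $t\ge i_0+2$, by Lemma 8.

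Let $N$ be a common multiple of the finitely many periods obtained, larger than $t_0$ and all the thresholds. Then $[t]_N$, $[j]_N$ and $[j-t]_N$ determine which case applies, and they determine the value of $\operatorname{val}(r_t,K_j)$ in that case. ∎

## B Missing Proofs from Section 5

*Proof of Lemma 13.* For $u\in\Gamma^*$, let $\xi_u\in\{0,1\}^{\mathbb N}$ be the characteristic sequence of its slice. With $\sigma$ denoting the shift, we have $\xi_{uv}=\sigma\xi_u$. Any fixed bit of $\xi_u$ is testable: append $v^jz$ and take the $\checkmark$-loop.

**Case 1.** *For some finite word $f$, the first occurrences of $f$ in the sequences $\xi_u$ lie at arbitrarily large finite positions.*

Let $Z_i$ say that the sequence of copy $i$ starts with $f$. By shifting, for each $n$ we find $u$ such that $f$ first occurs in $\xi_u$ at position $n$. Then $(u,u)$ starts an $(n,n)$-rectangle.

**Case 2.** *There is no such word.*

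*Step 1: An aperiodic limit.* Let $\Xi$ be the closure of $\{\xi_u : u\in\Gamma^*\}$ in the product topology. It is infinite, compact and closed under $\sigma$.

Every periodic point $\eta\in\Xi$ is isolated. Indeed, let $k$ be its period and suppose otherwise. Then sequences $\xi_u$ first differ from $\eta$ at arbitrarily large positions $m$. The factor of $\xi_u$ from position $m-k$ to position $m$ has different first and last letters, so it does not occur earlier. There are finitely many words of length $k+1$, so we are in Case 1, a contradiction.

The non-isolated points of $\Xi$ form a non-empty closed set. This set is closed under $\sigma$, because $\sigma$ is injective on sequences with the same first letter. It therefore contains a minimal non-empty closed $\sigma$-invariant set $Y$. The set $Y$ has no periodic point.

Let $\mu$ be the lexicographically least point of $Y$. For positions $s,t$, write $s\prec t$ if $\sigma^s\mu$ is lexicographically smaller than $\sigma^t\mu$. Since $Y$ has no periodic point, this is a strict total order. We use three facts.

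- (a) Every prefix of $\mu$ occurs in $\mu$ with bounded gaps, by minimality of $Y$.
- (b) For every $\ell$, the occurrences of any sufficiently long prefix are more than $\ell$ apart. Otherwise $\mu$ would be periodic.
- (c) If a prefix of $\mu$ occurs at $s$ but not at $t$, then $s\prec t$, by the choice of $\mu$.

*Step 2: Two small positions.* Fix $n$. Choose a prefix $f'$ whose occurrences are more than $n$ apart. Choose $g$ such that every $g$ consecutive positions contain an occurrence of $f'$. Then choose a longer prefix $f$ whose occurrences are more than $g+n$ apart.

There are consecutive occurrences $0<p<p'$ of $f$ with $p\prec p'$. Otherwise, the suffixes at the successive positive occurrences would decrease lexicographically, and hence converge to some $\eta\in Y$. By (a), some gap $k$ between consecutive occurrences appears infinitely often. This would give $\sigma^k\eta=\eta$, a contradiction.

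Since $f$ also occurs at 0, we have $p>n$. The only occurrences of $f$ in $[p-n,p']$ are $p$ and $p'$. The word $f'$ occurs at some position $o$ with $p<o<p'-n$, and it does not occur in $[p'-n,p')$.

Let $s\in[p-n,p]$. By (c), we obtain the following.

- The only $r\in[s,p')$ with $r\prec p'$ is $p$.
- For $t\in[p'-n,p')$, both $p$ and $o$ lie in $[s,t)$, and both are smaller than $t$ in the order $\prec$.

*Step 3: The tests.* The lexicographic comparison $\xi_x<\xi_y$ is testable: step both copies until their first bits differ, and let Player 0 lose if this never happens. Hence $\xi_x=\xi_y$ is testable too. Define two relations, which do not depend on $n$.

- $Z_2(x,y)$: repeatedly stepping copy 1 reaches a state with sequence $\xi_y$, and at most one of the states before the first such state has a sequence smaller than $\xi_y$.
- $Z_1(x,y)$: repeatedly stepping copy 2 reaches a state $y'$ with $Z_2(x,y')$, and the first such state satisfies $\xi_x<\xi_{y'}$.

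In both definitions, zero steps are allowed. Each relation is computed by a finite control that branches on earlier tests, so both are testable.

Choose $u$ such that $\xi_u$ agrees with $\mu$ on a prefix long enough to decide all comparisons among the positions $0,\dots,p'$. Let $s\in[p-n,p]$ and $t\in[p'-n,p']$.

Starting from $(uv^s,uv^t)$, copy 1 first has the same sequence as copy 2 when it reaches $uv^t$. By Step 2, $Z_2(uv^s,uv^t)$ holds exactly when $t=p'$. Consequently, $Z_1(uv^s,uv^t)$ holds exactly when $s\prec p'$, that is, when $s=p$.

Thus $(uv^{p-n},uv^{p'-n})$ starts an $(n,n)$-rectangle. ∎
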